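# Lower Bounds on the Accuracy of Infeasible-Interior-Point Methods over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound from below the distance from the iterates of Rangarajan's infeasible-interior-point method to the optimal solution, in terms of the complementarity $\mu$. We treat the NT, xs and sx directions with a fixed centering parameter $\sigma$ and equal primal and dual steps, shortened by a generic and arbitrarily slight damping. The solution is assumed to be unique and strictly complementary, with a nonzero off-diagonal Peirce space. For $\sigma<1/3$ (one value excepted) and almost every starting point, the distance is at least of order $\mu^\theta$ infinitely often, for an explicit $\theta<1$. For small $\sigma$ we have $\theta=1/2$, so half of the digits are lost. In sufficiently narrow neighborhoods both the exponent and the threshold $1/3$ are exact.

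## 1 Introduction

The complexity theory of interior-point methods counts the iterations needed to make the residuals and the complementarity $\mu$ small. For conic programs over a symmetric cone of rank $r$, Schmieta and Alizadeh [13] analysed feasible methods that use a commutative class of search directions. Rangarajan [12] extended the analysis to infeasible starting points by means of a Lyapunov lemma. He obtained $O(r^2\ln(1/\epsilon))$ iterations for the Nesterov–Todd (NT) direction and $O(r^{2.5}\ln(1/\epsilon))$ for the xs and sx directions. Later algorithms, such as that of Liu, Yang and Liu [8], lowered the power of $r$.

In linear programming these iterates also lie within $O(\mu)$ of the optimal set. We ask how far the conclusion of [12] can be strengthened in this way for other cones. For strictly complementary semidefinite programs, Sturm's error bound [15] gives the distance $O(\sqrt\mu)$, while Luo, Sturm and Zhang [10] showed that the central path achieves $O(\mu)$. Lu and Monteiro [9] and Sim and Zhao [14] found terms of order $\sqrt\mu$ on certain continuous off-central paths. Kojima, Shida and Shindoh [6] pointed out the role of an approach tangential to the central path in superlinear convergence. For problems without strict complementarity, see [2, 11]. None of these results determines the accuracy of a discrete method that recenters at every step.

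In this paper we show that the answer is governed by the exponent

$$\theta=\min\left\{1,\ \max\left\{\frac12,\ \frac{\ln\big(1-\tau(1+\sigma)/2\big)}{\ln\big(1-\tau(1-\sigma)\big)}\right\}\right\}.\tag{1.1}$$

Here $\sigma$ is the centering parameter, and $\tau\in(0,1]$ is the limiting fraction taken of the longest admissible step. We have $\theta<1$ exactly when $\sigma<1/3$, and $\theta=1/2$ exactly when $\tau(1+\sigma)^2\ge8\sigma$. For $\tau=1$, the choices $\sigma=0.1$ and $\sigma=0.25$ give $\theta=0.5$ and $\theta\approx0.71$.

Our main theorems concern the NT, xs and sx directions with equal primal and dual steps. They assume generic damping factors and $\tau(1+\sigma)^2\neq8\sigma$. They apply to every strictly feasible problem whose solution is unique and strictly complementary and has a nonzero off-diagonal Peirce space. Over the semidefinite cone, uniqueness and strict complementarity are generic [1], and the last condition says only that neither optimal matrix is zero.

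- If $\sigma<1/3$, then for every neighborhood width and almost every starting point, the distance is not $o(\mu^\theta)$ (Theorem 3.7).
- If $\sigma\ne1/3$ and the neighborhood is narrow enough, the distance has exact order $\mu^\theta$ for almost every starting point (Theorem 3.8).

It follows that the eigenvalue inequality that [12] draws from the Lyapunov lemma has no converse, even along the iterates. To our knowledge, both the exponent and a lower bound valid for almost every starting point are new.

The rescaling by $\sqrt\mu$ that we use comes from the study of weighted paths [9]. Discarding a null set of starting points through a stable-manifold argument follows Lee et al. [7], and generic step sizes serve a similar purpose in [4].

Section 2 collects the algebra we need. Section 3 describes the algorithm, proves the theorems and gives three explicit examples. Section 4 concludes, and an appendix contains two deferred proofs.

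## 2 Euclidean Jordan Algebras

Let $(\mathcal J,\bullet)$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\bullet y)$ and its norm. Put

$$L(x)y=x\bullet y,\qquad Q_{x,y}=L(x)L(y)+L(y)L(x)-L(x\bullet y),\qquad Q_x=Q_{x,x}.$$

The following facts are from Chapters II–IV of [5].

**Lemma 2.1** *For $g\in\operatorname{int}\mathcal K$, the map $Q_g$ is a positive definite automorphism of $\mathcal K$. Moreover $Q_gQ_{x,y}Q_g=Q_{Q_gx,Q_gy}$ and $Q_{x,e}=L(x)$. If $x$ is invertible, then $(Q_gx)^{-1}=Q_g^{-1}x^{-1}$.*

**Lemma 2.2** *A Jordan frame $c_1,\dots,c_r$ gives an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$ with $\mathcal J_{ii}=\mathbb Rc_i$. For $g=\sum g_ic_i$, the operators $L(g)$ and $Q_g$ act on $\mathcal J_{ij}$ as the scalars $(g_i+g_j)/2$ and $g_ig_j$.*

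Partition the indices into sets $B$ and $N$, and put $f=\sum_{i\in B}c_i$ and $f'=e-f$. Then

$$\mathcal J=\mathcal J_B\oplus\mathcal J_H\oplus\mathcal J_N,$$

where the summands are the eigenspaces of $L(f)$ for the eigenvalues $1$, $1/2$ and $0$. We write $x=x_B+x_H+x_N$.

The spaces $\mathcal J_B$ and $\mathcal J_N$ are subalgebras with identities $f$ and $f'$, and $\mathcal J_B\bullet\mathcal J_N=0$. We call $\mathcal J_H$ the *off-diagonal Peirce space*. Its elements have trace zero. In a simple algebra it is nonzero unless $f=0$ or $f=e$.

For $t>0$ define the cone automorphism

$$D_t:=Q_{f+t^{-1}f'},\qquad D_tx=x_B+t^{-1}x_H+t^{-2}x_N.$$

**Example** For symmetric matrices, $Q_{X,Y}Z=(XZY+YZX)/2$. If $f=\operatorname{diag}(I,0)$, then $\mathcal J_B$ and $\mathcal J_N$ are the two diagonal blocks and $\mathcal J_H$ consists of the off-diagonal blocks. For the nonnegative orthant, $\mathcal J_H=0$.

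## 3 Algorithm and Analysis

### 3.1 Problem background

Consider the pair

$$(P)\quad\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad(D)\quad\max\{\langle b,y\rangle:A^*y+s=c,\ s\in\mathcal K\}.$$

As in [12], $A$ is surjective and both problems are strictly feasible. **We assume throughout that the optimal pair $(x^*,s^*)$ is unique and that $x^*+s^*\in\operatorname{int}\mathcal K$.**

The two solutions then share a Jordan frame, with $x^*=\sum_{i\in B}x_i^*c_i$ and $s^*=\sum_{j\in N}s_j^*c_j$ and all displayed coefficients positive. We use the decomposition of Section 2 for this partition.

Let $\mathcal V=\ker A$. After eliminating $y$, the linear constraints read $x\in x^*+\mathcal V$ and $s\in s^*+\mathcal V^\perp$. We have

$$\mathcal V\cap\mathcal J_B=0,\qquad\mathcal V^\perp\cap\mathcal J_N=0,\tag{3.1}$$

because a small move within either space would give a second optimal solution.

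For $x,s\in\operatorname{int}\mathcal K$, put $\mu=\langle x,s\rangle/r$. The neighborhood of width $\gamma\in(0,1)$ is

$$\mathcal N(\gamma)=\{(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K:\ \lambda_{\min}(Q_{x^{1/2}}s)\ge(1-\gamma)\mu\}.$$

The defining inequality says that $s-(1-\gamma)\mu x^{-1}\in\mathcal K$. Hence a bounded subset of $\mathcal N(\gamma)$ on which $\mu$ stays away from zero also stays away from the boundary of $\mathcal K\times\mathcal K$.

A scaling $p\in\operatorname{int}\mathcal K$ belongs to the commutative class if $\tilde x=Q_px$ and $\tilde s=Q_p^{-1}s$ operator commute. The scaled Newton equation is

$$\tilde s\bullet\Delta\tilde x+\tilde x\bullet\Delta\tilde s=\sigma\mu e-\tilde x\bullet\tilde s.$$

The operator $G=Q_p^{-1}L(\tilde s)^{-1}L(\tilde x)Q_p^{-1}$ is self-adjoint and positive definite, and $Gs=x$. The end point $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ of the Newton step is the unique solution of

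$$x^+\in x^*+\mathcal V,\qquad s^+\in s^*+\mathcal V^\perp,\qquad x^++Gs^+=\sigma\mu s^{-1}+x.\tag{3.2}$$

Write $x(\alpha)=x+\alpha\Delta x$ and $s(\alpha)=s+\alpha\Delta s$. Pairing the last equation with $s$ shows that their complementarity is

$$\mu(\alpha)=\big(1-\alpha(1-\sigma)\big)\mu+\alpha^2\langle\Delta x,\Delta s\rangle/r.\tag{3.3}$$

The sx, xs and NT methods take $p=s^{1/2}$, $x^{-1/2}$ and $w^{-1/2}$. Here $w=Q_{x^{1/2}}(Q_{x^{1/2}}s)^{-1/2}$ is the unique interior solution of $Q_ws=x$. By Lemma 2.1, the corresponding operators are

$$G=Q_{x,s^{-1}},\qquad G=Q_{s,x^{-1}}^{-1},\qquad G=Q_w.$$

Until Section 3.3 we fix one of these three methods.

**Lemma 3.1** *The map $G(x,s)$ is analytic and semialgebraic, and has the following properties.*

1. *$G(Q_gx,\lambda Q_g^{-1}s)=\lambda^{-1}Q_gG(x,s)Q_g$ for $g\in\operatorname{int}\mathcal K$ and $\lambda>0$.*
2. *If $x=\sum x_ic_i$ and $s=\sum s_ic_i$ in some Jordan frame, then $Gc_i=(x_i/s_i)c_i$.*
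3. *$G(e+\xi,e+\zeta)=I+L(\xi-\zeta)+O(\|\xi\|^2+\|\zeta\|^2)$.*

**Proof :** The regularity is visible from the formulas. Parts 1 and 2 follow from Lemmas 2.1 and 2.2 and the uniqueness of $w$. For part 3, to first order we have $Q_{e+\xi,e+\zeta}=I+L(\xi+\zeta)$, $(e+\zeta)^{-1}=e-\zeta$ and $w=e+(\xi-\zeta)/2$. □

Thus the change of variables $(x,s)\mapsto(Q_gx,\lambda Q_g^{-1}s)$, applied also to the constraints, carries Newton steps to Newton steps. It preserves $\mathcal N(\gamma)$ and changes distances by bounded factors. Taking $\lambda=1$ and

$$g=\sum_{i\in B}(x_i^*)^{-1/2}c_i+\sum_{j\in N}(s_j^*)^{1/2}c_j,$$

we may therefore assume that $x^*=f$ and $s^*=f'$.

### 3.2 Algorithm and Analysis of Accuracy

Fix $0<\sigma<\beta<1$ and $\gamma\in(0,1)$. Fix also damping factors $\tau_k\in(0,1]$ with

$$\sum_k|\tau_k-\tau|<\infty\quad\text{for some }\tau\in(0,1].$$

**Algorithm IIPM :**

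1. Take $(x_0,s_0)\in\mathcal N(\gamma)$. Set $\phi_0=1$ and $k=0$.
2. Compute the Newton step (3.2) at $(x_k,s_k)$.
3. Let $\bar\alpha_k$ be the supremum of the numbers $\alpha'\le1$ such that, for all $\alpha\in[0,\alpha']$,
$$(x(\alpha),s(\alpha))\in\mathcal N(\gamma),\qquad(1-\alpha)\phi_k\mu_0\le\mu(\alpha)\le(1-(1-\beta)\alpha)\mu_k.$$
4. With $\alpha_k=\tau_k\bar\alpha_k$, set $(x_{k+1},s_{k+1})=(x(\alpha_k),s(\alpha_k))$ and $\phi_{k+1}=(1-\alpha_k)\phi_k$.
5. Increase $k$ and return to Step 2.

This is the algorithm of [12] with its stopping test removed and a particular choice of step lengths. That paper admits our step whenever $\mu_{k+1}\le(1-(1-\beta)\bar\alpha_k)\mu_k$. This holds if $\tau_k=1$ or $\tau_k\ge(1-\beta)/(\beta-\sigma)$. Indeed, Step 3 and (3.3) give

$$\mu_{k+1}/\mu_k\le1-\bar\alpha_k\big[\tau_k(1-\sigma)-\tau_k^2(\beta-\sigma)\big],$$

and the bracket equals $1-\beta+(1-\tau_k)\big(\tau_k(\beta-\sigma)-(1-\beta)\big)$.

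We use one estimate from [12] (Lemma 3.6 and equations (3.9)–(3.10) there). For a constant $c_0=c_0(r,\gamma,\sigma,\beta)>0$,

$$\bar\alpha_k\ge\min\Big\{1,\ \frac{c_0\,\mu_k}{\|\Delta\tilde x\|\,\|\Delta\tilde s\|}\Big\}.\tag{3.4}$$

A step with $\alpha_k=1$ could land on $(x^*,s^*)$. In that case we stop, and the word *run* is reserved for infinite sequences of iterates. The quantity we study is

$$d_k=\|x_k-x^*\|+\|s_k-s^*\|.$$

We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for large $k$. Constants in $O(\cdot)$ and $\asymp$ may depend on the run.

The map $T_k:(x_0,s_0)\mapsto(x_k,s_k)$ is semialgebraic by the Tarski–Seidenberg theorem. It is therefore $C^1$ outside a closed null set [3]. Call the sequence $(\tau_k)$ *generic* if, for every $k$, $\det DT_k\ne0$ almost everywhere in $\mathcal N(\gamma)$. By the inverse function theorem, preimages of null sets under $T_k$ are then null. In particular, almost every starting point gives a run.

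**Lemma 3.2** *If $\det DT_k\ne0$ almost everywhere, then the same holds for $T_{k+1}$, for all but countably many values of $\tau_k$.*

**Proof :** We have $T_{k+1}=T_k+\tau_kR_k$, where $R_k$ is semialgebraic and does not depend on $\tau_k$. At almost every point, $\det(DT_k+\tau_kDR_k)$ is a nonzero polynomial in $\tau_k$ of degree at most $2n$. So almost every point is singular for at most $2n$ values of $\tau_k$. Within any bounded set, the measures of the singular sets therefore have a finite sum over all values of $\tau_k$. Only countably many of them can be positive. □

For example, independent factors $\tau_k$ drawn uniformly from $[1-10^{-6}2^{-k},1]$ are generic with probability one, and have $\tau=1$.

Three functions of the step length will appear:

$$\nu(\alpha)=1-\alpha(1-\sigma),\qquad\varrho(\alpha)=1-\alpha\frac{1+\sigma}2,\qquad\Lambda(\alpha)=\frac{\varrho(\alpha)}{\sqrt{\nu(\alpha)}}.$$

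For $\alpha\in(0,1]$ they satisfy

$$\varrho^2-\nu=\frac\alpha4\big(\alpha(1+\sigma)^2-8\sigma\big),\qquad\varrho-\nu=\frac\alpha2(1-3\sigma),\qquad\varrho^2\nu>(1-\alpha)^2.\tag{3.5}$$

For the last relation put $a=(1+\sigma)/2$. Then

$$\varrho^2\nu-(1-\alpha)^2=\alpha^2(1-a)(3a-1-2a^2\alpha)\ge\alpha^2(1-a)^2(2a-1)>0.$$

We now magnify the iterates. The *state* of $(x,s)$ is $\chi=(t,\hat x,\hat s)$, where

$$t=\sqrt\mu,\qquad\hat x=D_tx,\qquad\hat s=t^{-2}D_t^{-1}s=t^{-2}s_B+t^{-1}s_H+s_N.$$

This is a diffeomorphism from $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$ onto an open part of the hypersurface $\langle\hat x,\hat s\rangle=r$. The part of the state that controls the error is

$$h:=\hat x_H+\hat s_H.$$

In the new variables the constraint spaces are $f+\mathcal V_t$ and $f'+\mathcal V_t^\perp$, where $\mathcal V_t=D_t\mathcal V$. They have a limit as $t\to0$. To find it, let

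$$M=\{v_H:v\in\mathcal V,\ v_N=0\},\qquad M'=\mathcal J_H\cap M^\perp.$$

By (3.1), the map $v\mapsto v_N$ sends $\mathcal V$ onto $\mathcal J_N$, and $v\mapsto v_H$ is injective on its kernel. Take a basis $v^i$ of this kernel, and vectors $u^j\in\mathcal V$ whose $N$-parts form a basis of $\mathcal J_N$. Then $\mathcal V_t$ has the basis

$$tv^i_B+v^i_H,\qquad t^2u^j_B+tu^j_H+u^j_N.$$

These vectors are independent for every real $t$. Hence the orthogonal projector onto $\mathcal V_t$ extends analytically through $t=0$, with

$$\mathcal V_0=M\oplus\mathcal J_N,\qquad\mathcal V_0^\perp=\mathcal J_B\oplus M'.$$

The Newton system becomes

$$\hat x^+\in f+\mathcal V_t,\qquad\hat s^+\in f'+\mathcal V_t^\perp,\qquad\hat x^++G(\hat x,\hat s)\hat s^+=\sigma\hat s^{-1}+\hat x.\tag{3.6}$$

Its solution is an analytic function on $\mathbb R\times\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$. A step of length $\alpha$ changes the state by the map

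$$\Phi_\alpha(\chi)=\big(t\sqrt m,\ D_{\sqrt m}\,\hat x(\alpha),\ m^{-1}D_{\sqrt m}^{-1}\,\hat s(\alpha)\big),\qquad m=\langle\hat x(\alpha),\hat s(\alpha)\rangle/r.$$

**Lemma 3.3** *Along every run, $\inf_k\alpha_k>0$, $\mu_k\to0$ geometrically, and $(\hat x_k,\hat s_k)$ stays in a compact subset of $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$. With the index $k$ suppressed,*

$$\|\hat x_B-f\|+\|\hat s_N-f'\|+\operatorname{dist}(\hat x_H,M)+\operatorname{dist}(\hat s_H,M')=O(t),\tag{3.7}$$

$$\mu(\alpha)/\mu=\nu(\alpha)+\alpha^2O(t),\tag{3.8}$$

$$d\asymp t\|h\|+t^2.\tag{3.9}$$

*In particular $d_k=O(\sqrt{\mu_k})$ always, and $d_k\asymp\mu_k$ if $\mathcal J_H=0$.*

**Proof :** For a feasible pair $(x^\circ,s^\circ)$, put $x'=(1-\phi)x^\circ+\phi x_0$ and $s'=(1-\phi)s^\circ+\phi s_0$. By induction, $x-x'\in\mathcal V$ and $s-s'\in\mathcal V^\perp$. This gives the standard identity

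$$\langle x,s'\rangle+\langle x',s\rangle=r\mu+\langle x',s'\rangle.$$

Choosing a strictly feasible pair shows that the iterates are bounded. If the decreasing sequence $\mu_k$ had a positive limit, the iterates would stay in a compact interior set. Then (3.4) would bound the steps from below and force $\mu_k\to0$, a contradiction. Hence $\mu_k\to0$. Step 3 also gives $\phi\le\mu/\mu_0=O(t^2)$.

Choosing the optimal pair in the identity now gives $\operatorname{tr}x_N+\operatorname{tr}s_B=O(t^2)$. So $\hat x,\hat s\in\mathcal K$ have bounded traces, and are bounded. They lie in $\mathcal N(\gamma)$ and have complementarity one, which proves the compactness claim. The solutions of (3.6) are therefore bounded. Applying (3.4) to the magnified problem gives $\inf\alpha_k>0$, and hence geometric decay of $\mu_k$.

Write $x_0-f\in\mathcal V+u$ with $u_N=0$. Then $\hat x-f\in\mathcal V_t+\phi D_tu$, and $\phi D_tu=O(t)$. Symmetrically, $\hat s-f'$ is within $O(t)$ of $\mathcal V_t^\perp$. The projectors onto $\mathcal V_t$ and $\mathcal V_0$ differ by $O(t)$, so (3.7) follows. Also $\Delta\hat x$ and $\Delta\hat s$ are within $O(t)$ of orthogonal subspaces, so (3.3) gives (3.8).

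For (3.9), we have $d\ge\|x_H+s_H\|=t\|h\|$ and $r\mu=\langle x,s\rangle-\langle x^*,s^*\rangle=O(d)$. Conversely, $x-x^*$ is within $O(t^2)$ of $\mathcal V$, on which $v\mapsto v_H+v_N$ is injective. So $\|x-x^*\|=O(t\|\hat x_H\|+t^2)$. Since $M\perp M'$, (3.7) gives $\|\hat x_H\|\le\|h\|+O(t)$. The same argument applies to $s$. □

Call a state *diagonal* if it has the form $(0,\ f+\hat x_N,\ \hat s_B+f')$. At such a state, Lemma 3.1(2) shows by substitution that the solution of (3.6) is

$$\hat x^+=f+\sigma f',\qquad\hat s^+=\sigma f+f'.\tag{3.10}$$

In particular, $\chi^*=(0,e,e)$ is a fixed point of every $\Phi_\alpha$. The exponent $\theta$ comes from the derivative at this point. Put

$$E=\{0\}\times M\times M',\qquad h^+=\hat x_H^++\hat s_H^+.$$

**Lemma 3.4** *At $\chi^*$, the derivative of $h^+$ in the direction $(0,\xi,\zeta)$ is $\frac{1-\sigma}2(\xi_H+\zeta_H)$. The operator $D\Phi_\alpha(\chi^*)$ acts on $E$ as the scalar $\Lambda(\alpha)$. If $\sigma<1/3$ and $0<\alpha\le1$, its remaining eigenvalues, counted with multiplicity, have modulus less than $\Lambda(\alpha)$.*

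**Proof :** The first component of $\Phi_\alpha$ is $t\sqrt m$. So the hyperplane $t=0$ is invariant, and the eigenvalue transverse to it is $\sqrt\nu$.

On this hyperplane, perturb $(e,e)$ by $(\xi,\zeta)$. Let $\xi^+\in\mathcal V_0$ and $\zeta^+\in\mathcal V_0^\perp$ be the resulting first-order changes in (3.10). By (3.6) and Lemma 3.1(3),

$$\xi^++\zeta^+=\xi-\sigma\zeta-(\sigma f+f')\bullet(\xi-\zeta).$$

The operator $L(\sigma f+f')$ equals $\sigma$, $(1+\sigma)/2$ and $1$ on $\mathcal J_B$, $\mathcal J_H$ and $\mathcal J_N$. Therefore

$$\xi^++\zeta^+=(1-\sigma)\Big(\xi_B+\tfrac12(\xi_H+\zeta_H)+\zeta_N\Big).$$

This proves the first assertion. It also determines $\xi^+$ and $\zeta^+$ by orthogonal projection.

At $\chi^*$ we have $\hat x(\alpha)=f+\nu f'$ and $\hat s(\alpha)=\nu f+f'$, which have no $H$-parts. So in $D\Phi_\alpha$ the $H$-components decouple from the others. On $\mathcal J_H\times\mathcal J_H$ the derivative is

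$$\nu^{-1/2}\Big((1-\alpha)I+\alpha\frac{1-\sigma}2\,\Pi\Big),$$

where $\Pi(\xi_H,\zeta_H)$ is the pair of projections of $\xi_H+\zeta_H$ onto $M$ and $M'$. The map $\Pi$ is idempotent with range $M\times M'$. This gives the eigenvalue $\Lambda$ on $E$, and $(1-\alpha)/\sqrt\nu$ on $\ker\Pi$.

The components $\xi_B$ and $\zeta_N$ are multiplied by $1-\alpha$. When they vanish, $v=\zeta_B+\xi_N$ is sent to

$$\frac{1-\alpha}{\nu}\Big(v-\frac{\operatorname{tr}v}{r}\,e\Big).$$

Thus every remaining eigenvalue has modulus at most $\max\{\sqrt\nu,(1-\alpha)/\nu\}$. For $\sigma<1/3$ this is less than $\Lambda$, by (3.5). □

Next we show that every run with $d_k=o(\sqrt{\mu_k})$ is eventually governed by this fixed point, however wide the neighborhood is.

**Lemma 3.5** *For every run there is $\eta>0$ such that $\bar\alpha_k=1$ whenever $k$ is large and $\|h_k\|\le\eta$. If $h_k\to0$, then $\chi_k\to\chi^*$ and $\mu_k\asymp\nu(\tau)^k$.*

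**Proof :** By (3.8) and $\phi_k\mu_0\le\mu_k$, both inequalities on $\mu(\alpha)$ in Step 3 hold on all of $[0,1]$ for large $k$.

Suppose the first assertion fails. Then along a subsequence $\bar\alpha_k<1$ and $h_k\to0$. By Lemma 3.3 we may assume that $\chi_k$ tends to a diagonal state along it.

At the limit, (3.10) shows that $\hat x(\alpha)$ and $\hat s(\alpha)$ are interior and share a Jordan frame. The products of their corresponding eigenvalues are $(1-\alpha)z_i+\alpha\sigma$, with $z_i\ge1-\gamma$. Each exceeds $(1-\gamma)\nu(\alpha)$ by at least $\alpha\gamma\sigma$.

Let $\underline\alpha=\inf_k\alpha_k>0$. By continuity, the neighborhood condition holds on $[\underline\alpha,1]$ for late members of the subsequence. It holds on $[0,\underline\alpha]$ by the definition of $\underline\alpha$. Hence $\bar\alpha_k=1$, a contradiction.

Now let $h_k\to0$. All limit states are diagonal, so (3.10) and (3.8) give

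$$(\hat x_{k+1})_N-f'=\frac{1-\alpha_k}{\nu(\alpha_k)}\big((\hat x_k)_N-f'\big)+o(1).$$

The factor is bounded above by a constant less than one. Hence $(\hat x_k)_N\to f'$, and similarly $(\hat s_k)_B\to f$. Thus $\chi_k\to\chi^*$. Finally,

$$\mu_{k+1}/\mu_k=\nu(\tau)+O(|\tau_k-\tau|+t_k)$$

for large $k$, and the errors are summable. □

We need the following form of the Hadamard–Perron cone argument. Its proof is in the appendix.

**Claim 3.6** *Let $\mathbb R^\ell=E\oplus F$ with $E\ne0$. Let the linear map $\mathbf A$ act on $E$ as a positive scalar $\Lambda\ne1$, and let it preserve $F$ with spectral radius less than $\Lambda$ there. Let $\Psi_k$ be $C^1$ maps on a common neighborhood of $0$ with*

$$\Psi_k(0)=0,\qquad\|D\Psi_k(v)-\mathbf A\|\le C\|v\|+\delta_k,\qquad\sum_k\delta_k<\infty.$$

*Then there are null sets $Z_k$ with the following property. If $v_k\to0$ and $v_{k+1}=\Psi_k(v_k)$ for large $k$, then either*

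1. *$v_k\in Z_k$ for all large $k$, and $\|v_k\|=O(\Lambda^k)$; or*
2. *$\Lambda<1$, $\|v_k\|\asymp\Lambda^k$, and $\operatorname{dist}(v_k,E)=o(\|v_k\|)$.*

We can now prove the lower bound.

**Theorem 3.7** *Let the solution be unique and strictly complementary, with $\mathcal J_H\ne0$. Apply IIPM with the NT, xs or sx direction, any $\gamma\in(0,1)$, and generic damping factors. Suppose that $\sigma<1/3$ and $\tau(1+\sigma)^2\ne8\sigma$. Then the exponent (1.1) satisfies $\theta<1$, and for almost every starting point in $\mathcal N(\gamma)$,*

$$\limsup_{k\to\infty}\ d_k/\mu_k^{\theta}>0.$$

**Proof :** Write $\nu,\varrho,\Lambda$ for the values at $\tau$. By (3.5), $\Lambda\ne1$ and $\varrho>\nu$, so $\theta<1$.

The maps $\Phi_\alpha$ preserve the hypersurface $\langle\hat x,\hat s\rangle=r$, whose tangent space at $\chi^*$ contains $E$. As a chart $v$ on the hypersurface, use the orthogonal projection of $\chi-\chi^*$ onto this tangent space.

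In this chart the maps $\Psi_k=\Phi_{\tau_k}$ satisfy the hypotheses of Claim 3.6, with $\delta_k=O(|\tau_k-\tau|)$. This follows from Lemma 3.4, from analyticity in $(\alpha,\chi)$, and from $\dim E=\dim\mathcal J_H>0$.

Discard the starting points for which some $v_k$ lies in $Z_k$. By genericity they form a null set. Consider any remaining run.

If $h_k\not\to0$, then (3.9) gives $\limsup d_k/\sqrt{\mu_k}>0$. This suffices, since $\theta\ge1/2$.

If $h_k\to0$, then Lemma 3.5 gives $v_k\to0$ and $v_{k+1}=\Psi_k(v_k)$ for large $k$. The second alternative of the claim must hold, so $\Lambda<1$ and $\theta=\ln\varrho/\ln\nu$. The linear map $\chi\mapsto h$ is injective on $E$, so $\|h_k\|\asymp\Lambda^k$. By (3.9),

$$d_k\asymp\nu^{k/2}\Lambda^k+\nu^k\asymp\varrho^k\asymp\mu_k^\theta.\qquad\square$$

The next theorem shows that neither the exponent nor the threshold $1/3$ can be improved.

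**Theorem 3.8** *Let the problem and the direction be as in Theorem 3.7. Suppose that $\sigma\ne1/3$ and $\tau(1+\sigma)^2\ne8\sigma$. There is $\gamma_0>0$, depending on the problem, the direction, $\sigma$ and $\tau$, such that the following hold for $\gamma\le\gamma_0$.*

1. *Every run has $d_k=O(\mu_k^\theta)$.*
2. *If the damping factors are generic, then $d_k\asymp\mu_k^\theta$ for almost every starting point.*

**Proof :** By Lemma 3.3, every limit point of $(\hat x_k,\hat s_k)$ lies in

$$\mathcal S_\gamma=\{(\hat x,\hat s)\in\mathcal N(\gamma):\hat x\in f+\mathcal V_0,\ \hat s\in f'+\mathcal V_0^\perp,\ \langle\hat x,\hat s\rangle=r\}.$$

On this set $\langle\hat x-e,\hat s-e\rangle=0$, so $\operatorname{tr}\hat x+\operatorname{tr}\hat s=2r$. The sets $\mathcal S_\gamma$ are therefore compact, and they shrink as $\gamma$ decreases. A point in all of them has $\hat s=\hat x^{-1}$, and the trace identity then forces $\hat x=e$. Hence for each $\epsilon>0$ there is $\gamma_0$ such that every run with $\gamma\le\gamma_0$ eventually satisfies $\|\chi_k-\chi^*\|\le\epsilon$.

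Compare $\chi_k$ with the diagonal state that has the same $\hat x_N$ and $\hat s_B$. That state is also within $\epsilon$ of $\chi^*$, and $h^+=0$ there. By (3.7), its distance from $\chi_k$ is at most $2\|h_k\|+O(t_k)$. For small $\epsilon$, Lemma 3.4 and the mean value inequality give

$$\Big\|h_k^+-\frac{1-\sigma}2h_k\Big\|\le C_0\epsilon\|h_k\|+O(t_k).$$

The constant $C_0$ comes from the second derivatives of $h^+$ near $\chi^*$, so it does not depend on $\gamma$ or on the run.

Now $h_{k+1}=\big((1-\alpha_k)h_k+\alpha_kh_k^+\big)\sqrt{\mu_k/\mu_{k+1}}$. With $C_1=C_0/\sqrt\sigma$, (3.8) yields

$$\|h_{k+1}-\Lambda(\alpha_k)h_k\|\le C_1\epsilon\,\alpha_k\|h_k\|+O(t_k).\tag{3.11}$$

*Suppose that $\Lambda(\tau)<1$.* By (3.5), there is $\kappa=\kappa(\sigma,\tau)>0$ with $\Lambda(\alpha_k)\le1-2\kappa\alpha_k$ for large $k$. Choose $\epsilon$ with $C_1\epsilon\le\kappa$. Then

$$\|h_{k+1}\|\le(1-\kappa\alpha_k)\|h_k\|+O(t_k).$$

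So $h_k\to0$, and Lemma 3.5 applies.

If $\sigma<1/3$, both alternatives of Claim 3.6 give $\|h_k\|=O(\Lambda(\tau)^k)$, and hence $d_k=O(\mu_k^\theta)$. The proof of Theorem 3.7 gives the matching lower bound almost everywhere.

If $\sigma>1/3$, we may replace $\epsilon$ by $o(1)$ in (3.11), because $\chi_k\to\chi^*$. This gives

$$\frac{\|h_{k+1}\|}{t_{k+1}}\le\Big(\frac{\varrho(\tau)}{\nu(\tau)}+o(1)\Big)\frac{\|h_k\|}{t_k}+O(1).$$

Since $\varrho(\tau)<\nu(\tau)$, we obtain $\|h_k\|=O(t_k)$ and $d_k\asymp\mu_k$.

*Suppose that $\Lambda(\tau)>1$.* Then $\sigma<1/3$ and $\theta=1/2$, so Lemma 3.3 gives the upper bound. Choose $\epsilon$ with

$$C_1\epsilon<\min\{(1-\sigma)/4,\ (\Lambda(\tau)-1)/2\}.$$

Since $\Lambda(\alpha)\ge(1-\sigma)/2$, (3.11) gives $\|h_{k+1}\|\ge\frac{1-\sigma}4\|h_k\|-O(t_k)$ for large $k$. If in addition $\|h_k\|\le\eta$, then $\alpha_k=\tau_k$ by Lemma 3.5, and $\|h_{k+1}\|\ge\Lambda'\|h_k\|-O(t_k)$ for a fixed $\Lambda'>1$.

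For almost every starting point, Theorem 3.7 allows us to choose

$$0<\eta'<\min\{(1-\sigma)\eta/8,\ \limsup\|h_k\|\}.$$

For large $k$, the two inequalities show that $\|h_k\|\ge\eta'$ implies $\|h_{k+1}\|\ge\eta'$. Hence $\liminf\|h_k\|>0$, and $d_k\asymp\sqrt{\mu_k}$. □

Lemma 3.5 of [12] uses the Lyapunov lemma to prove that $\lambda_{\min}(x\bullet s)\le\lambda_{\min}(Q_{x^{1/2}}s)$. Along any run the right side is positive and of order $\mu$. The left side can be negative and of larger order. In the next statement we undo the normalization $x^*=f$, $s^*=f'$.

**Corollary 3.9** *Along every run, $\|x_k\bullet s_k\|\asymp d_k$. Under the hypotheses of Theorem 3.7, for almost every starting point,*

$$\liminf_{k\to\infty}\ \lambda_{\min}(x_k\bullet s_k)/\mu_k^\theta<0.$$

**Proof :** The quantities $x_N$, $s_B$ and $d^2$ are $O(\mu)$. Expanding about $(x^*,s^*)$ gives $x\bullet s=v+O(\mu)$, where $v=x^*\bullet s_H+s^*\bullet x_H$.

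For $i\in B$ and $j\in N$, Lemma 2.2 shows that the $\mathcal J_{ij}$-component of $v$ is $\frac12\sqrt{x_i^*s_j^*}$ times that of $th$. Thus $\|v\|$ is within constant factors of $t\|h\|$. Together with $\operatorname{tr}(x\bullet s)=r\mu$ and (3.9), this proves the first assertion.

Since $\operatorname{tr}v=0$, we have $\lambda_{\min}(v)\le-\|v\|/(2r)$. The second assertion now follows from Theorem 3.7 and $\theta<1$. □

### 3.3 Three examples

The first example shows that the loss also occurs without damping, from the standard starting point of [12]. Let $a_1,a_2\in\mathbb R^2$ be unit vectors with $a_1^Ta_2=\epsilon\in(0,1)$, and consider

$$\min\{a_2^TXa_2:\ a_1^TXa_1=1,\ X\succeq0\}.\tag{3.12}$$

Change variables by $X\mapsto R^TXR$ and $S\mapsto R^{-1}SR^{-T}$, where $R=(a_1\ a_2)$. Feasible pairs then have the form

$$X=\begin{pmatrix}1&u\\u&p\end{pmatrix},\qquad S=\begin{pmatrix}q&0\\0&1\end{pmatrix},\qquad\mu=\frac{p+q}2.$$

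The unique solution is $u=p=q=0$. It is strictly complementary, and $d\asymp|u|+\mu$.

**Proposition 3.10** *Let $\sigma,\gamma\in(0,1)$ be arbitrary and $\tau_k\equiv1$. If $\epsilon$ and $\rho-1$ are positive and small enough, the sx method for (3.12), started at $X_0=S_0=\rho I$, has $d_k\asymp\mu_k^\theta$.*

**Proof :** The sx equation

$$\Delta X+\tfrac12(X\Delta S\,S^{-1}+S^{-1}\Delta S\,X)=\sigma\mu S^{-1}-X$$

is invariant under the change of variables. In the new variables, $X_0=\rho\begin{pmatrix}1&\epsilon\\\epsilon&1\end{pmatrix}$ and $S_0=\rho^2X_0^{-1}$. At this point the equation reads $\Delta X\,S_0+X_0\Delta S=(\sigma-1)\rho^2I$, and its $(1,2)$ entry gives $u^+=\epsilon^3$. At a feasible pair the equation gives

$$p^+=q^+=\sigma\mu,\qquad u^+=\frac u2\Big(1-\frac{\sigma\mu}q\Big).$$

For $(\rho,\epsilon)=(1,0)$, the first two steps are full steps along the central path. By continuity they are full for nearby parameters. After them, $p=q=\mu$ and $0<u\le\gamma\sqrt\mu$.

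From then on $p=q=\mu$ persists, and a step multiplies $\mu$ by $\nu(\alpha)$ and $u$ by $\varrho(\alpha)$. The eigenvalues of $XS$ are $\mu\pm u\sqrt\mu$, so the only restriction in Step 3 is $u/\sqrt\mu\le\gamma$.

If $\Lambda(1)\le1$, all steps are full by (3.5), and $d_k\asymp\varrho(1)^k+\sigma^k$. If $\Lambda(1)>1$, each step replaces $u/\sqrt\mu$ by $\min\{\gamma,\Lambda(1)u/\sqrt\mu\}$, and $d_k\asymp\sqrt{\mu_k}$. □

The second example shows that Theorem 3.8(1) needs its restriction on $\gamma$. In a wide enough neighborhood, half of the digits can be lost for any value of $\sigma$.

**Proposition 3.11** *Let $\sigma\in(0,1)$, $\delta=\sigma/(1+2\sqrt\sigma)$, $\gamma\ge\sqrt{1-\delta^2}$ and $\tau_k\equiv1$. Over the $2\times2$ complex Hermitian matrices, the NT method for*

$$\min\{X_{22}:X_{11}=1,\ \operatorname{Im}X_{12}=0,\ X\succeq0\}$$

*has a run with $d_k\asymp\sqrt{\mu_k}$.*

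**Proof :** The solution is $X^*=\operatorname{diag}(1,0)$, $S^*=\operatorname{diag}(0,1)$. Consider the feasible pairs

$$X=\begin{pmatrix}1&u\\u&\mu\end{pmatrix},\qquad S=\begin{pmatrix}\mu&iu\\-iu&1\end{pmatrix},\qquad u\in\mathbb R,\quad u^2<\mu.$$

We verify in the appendix that the NT step preserves this form, with

$$\mu^+=\sigma\mu,\qquad u^+=\frac u2\Big(1-\frac{\sigma\mu}{\mu-u^2}\Big).\tag{3.13}$$

The matrix $XS$ has trace $2\mu$ and determinant $(\mu-u^2)^2$. So the pair lies in $\mathcal N(\gamma)$ whenever $u^2\le(1-\delta)\mu$, and this inequality is convex in $(u,\mu)$.

Start with $u^2=(1-\delta)\mu$. Then $u^+=-\sqrt\sigma\,u$, so the end point satisfies the same equation. Every step is therefore full, and $|u_k|=\sqrt{(1-\delta)\mu_k}$. □

The last example shows that other members of the commutative class can behave differently.

**Proposition 3.12** *For (3.12), let $\sigma,\gamma\in(0,1)$ be arbitrary and $\tau_k\equiv\tau<1$. There is a choice of commutative scalings for which $d_k\asymp\mu_k$ on a nonempty, relatively open set of feasible starting points.*

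**Proof :** Magnify so that $\mu=1$, $q=1+\omega$ and $p=1-\omega$. For small $\varepsilon>0$, consider the region

$$0<|\omega|<\varepsilon,\qquad|u|<\varepsilon|\omega|.$$

Let $a=O(\varepsilon)$ be the small root of $u(1-qa^2)=2\omega a$. For small $\lambda>0$, put

$$P=\begin{pmatrix}1&a\\-\lambda qa&\lambda\end{pmatrix}.$$

Both $PXP^T$ and $P^{-T}SP^{-1}$ are diagonal. So $(P^TP)^{1/2}$ is a commutative scaling, and it gives the same direction as $P$.

Multiply the off-diagonal scaled Newton equation by $\lambda$. The resulting system is analytic and nonsingular near $(\omega,a,\lambda)=0$. Up to $O(a^2)$ it reads

$$\Delta q=\sigma-q,\qquad\Delta p=\sigma-p,\qquad(1+\lambda^2q)(\Delta u+a\Delta p)=(1+\lambda^2p)\,a\Delta q.$$

At $\lambda=0$ this gives $u^+=O(a^2)$. If $a=0$ or $\omega=0$, then $u^+=0$ and $q^+=\sigma$ exactly. By analyticity,

$$u^+=\omega a\,O(|a|+\lambda),\qquad q^+=\sigma+O(|\omega a|).$$

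In particular $|u^+|\le\kappa|u|$, where $\kappa$ tends to zero with $\varepsilon$ and $\lambda$.

For small $\varepsilon$ we have $\bar\alpha=1$ by continuity. After the step and a new magnification, $\omega$ is multiplied by $(1-\tau+O(\varepsilon))/\nu(\tau)$, which lies in $(0,1)$. The ratio $|u/\omega|$ is multiplied by at most

$$\sqrt{\nu(\tau)}\ \frac{1-\tau+\kappa}{1-\tau-O(\varepsilon)}<1.$$

So the region is invariant. Without magnification, $|u|$ contracts by a factor of at most $1-\tau+\kappa<\nu(\tau)$. Hence $u_k=o(\mu_k)$. □

## 4 Conclusion

On problems with a unique, strictly complementary solution and $\mathcal J_H\ne0$, the complementarity guarantee of [12] cannot be upgraded to a proportional bound on the error when $\sigma<1/3$. With equal, generically damped steps and $\tau(1+\sigma)^2\ne8\sigma$, the NT, xs and sx methods all fail to achieve such a bound from almost every starting point. In narrow neighborhoods the error has exact order $\mu^\theta$. An error of size $\delta$ then requires complementarity of order $\delta^{1/\theta}$, while any $\sigma>1/3$ recovers the accuracy of linear programming.

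We have not treated varying centering parameters or unequal primal and dual steps. It also remains open whether the damping can be dropped from Theorem 3.7.

## 5 Appendix

**Proof of Claim 3.6 :** Choose a norm on $F$ in which $\mathbf A|_F$ has norm $\lambda<\Lambda$, and put $|v|=\max\{|v^E|,|v^F|\}$. Fix $\varepsilon>0$ with $\lambda+\varepsilon<\Lambda-\varepsilon$ and $1\notin[\Lambda-\varepsilon,\Lambda+\varepsilon]$. There are a closed ball $\mathcal B$ about $0$ and an index $K$ such that $\Psi_k-\mathbf A$ is $\varepsilon$-Lipschitz on $\mathcal B$ for $k\ge K$.

Let $\mathcal C=\{v:|v^E|\ge|v^F|\}$. If $v,v'\in\mathcal B$, $v-v'\in\mathcal C$ and $k\ge K$, then

$$\Psi_k(v)-\Psi_k(v')\in\mathcal C,\qquad\big|\,|\Psi_k(v)-\Psi_k(v')|-\Lambda|v-v'|\,\big|\le\varepsilon|v-v'|.\tag{5.1}$$

For $k<K$, let $Z_k$ be empty. For $k\ge K$, let $Z_k$ be the closed set of points whose orbit, started at time $k$, remains in $\mathcal B\cap\{|v^E|\le|v^F|\}$. Along such an orbit,

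$$|v_{j+1}|=|v_{j+1}^F|\le(\lambda+\varepsilon)|v_j|.$$

Suppose two points of $Z_k$ have the same $F$-component. By (5.1), the distance between their orbits is multiplied by at least $\Lambda-\varepsilon$ at each step. This is compatible with the preceding bound only if the points coincide. So $Z_k$ meets each translate of $E$ at most once, and is null by Fubini's theorem.

Now let $v_k\to0$ be as in the claim. If $|v_k^E|\le|v_k^F|$ for all large $k$, the first alternative holds. Otherwise some late $v_k$ is a nonzero element of $\mathcal C$. By (5.1) with $v'=0$, all later terms lie in $\mathcal C$, and successive norms have ratios in $[\Lambda-\varepsilon,\Lambda+\varepsilon]$. Since $v_k\to0$, we must have $\Lambda+\varepsilon<1$, and the decay is geometric.

Hence $|v_{k+1}-\mathbf Av_k|\le\varepsilon_k|v_k|$ with $\sum_k\varepsilon_k<\infty$. It follows that $|v_k|\asymp\Lambda^k$. The ratio $q_k=|v_k^F|/|v_k^E|$ satisfies

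$$q_{k+1}\le\frac{\lambda q_k+\varepsilon_k}{\Lambda-\varepsilon},$$

so it tends to zero. □

**Proof of (3.13) :** By magnification we may take $\mu=1$. Put $\kappa=1-u^2=\det X=\det S$. The Cayley–Hamilton theorem gives $XSX=2X-\kappa^2S^{-1}$. Therefore

$$U:=X+\kappa S^{-1}=\begin{pmatrix}2&(1-i)u\\(1+i)u&2\end{pmatrix}$$

satisfies $USU=2(1+\kappa)X$. So the NT equation is

$$\Delta X+\frac{U\Delta S\,U}{2(1+\kappa)}=\sigma S^{-1}-X.$$

With $g=-\frac u2(1+\sigma/\kappa)$, consider the feasible directions

$$\Delta X=\begin{pmatrix}0&g\\g&\sigma-1\end{pmatrix},\qquad\Delta S=\begin{pmatrix}\sigma-1&ig\\-ig&0\end{pmatrix}.$$

The $(1,1)$, $(2,2)$ and $(1,2)$ entries of $U\Delta S\,U$ are

$$4(\sigma-1)-4ug,\qquad2(\sigma-1)u^2-4ug,\qquad2(\sigma-1)(1-i)u-2gu^2+4ig.$$

On substitution, both sides of the NT equation have diagonal entries $\sigma/\kappa-1$ and $(1,2)$ entry $-u-i\sigma u/\kappa$. By uniqueness this is the NT direction. Hence $\mu^+=\sigma$ and $u^+=u+g=\frac u2(1-\sigma/\kappa)$. □
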